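# Dynamic Node Packing Is PSPACE-Complete on Trees and Has an Approximation Scheme on Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the dynamic node packing problem, edges appear independently with known probabilities, and the decision maker learns a node's edges only after committing to it. Muir and Toriello showed that maximizing the expected weight of the packing is weakly NP-hard on stars. We show that the problem is PSPACE-complete, even on spiders of radius two, the trees obtained from a star by subdividing some edges once. On these trees it is PSPACE-hard to approximate the optimal value within a factor $1-1/n$, even when all data are encoded in unary. On trees of smaller diameter, the problem is in NP. We also give a deterministic efficient polynomial-time approximation scheme whenever the graph of possible edges excludes a fixed minor, which covers trees and planar graphs. Unless P = PSPACE, this scheme cannot be made fully polynomial, even on trees. For each fixed excluded minor and accuracy, it also yields a polynomial-size cut-generating linear program that approximately separates over the polytope of achievable probabilities.

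## 1 Introduction

A node packing, or stable set, is a set of pairwise non-adjacent nodes in a graph. Finding one of maximum weight is hard in general, but it is easy on trees and can be approximated arbitrarily well on planar graphs.

In applications such as scheduling, the conflicts caused by a job may become known only once the job is accepted. To model this, Muir and Toriello [16] introduced the *dynamic node packing* (DNP) problem. Each pair of nodes is an edge independently with a given probability. The decision maker selects nodes one at a time, and each selection reveals and removes the node's neighbors. The goal is to maximize the expected weight selected.

Muir and Toriello proved that DNP is NP-hard on stars [16, Theorem 3.2]. On a star, however, a policy amounts to a subset of leaves, and they solve this case in pseudo-polynomial time. Their theorem therefore leaves open how much difficulty comes from adaptivity, whether trees remain hard when the numbers are small, and how well trees can be approximated.

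We answer these questions with three contributions.

1. We prove that DNP is PSPACE-complete on spiders of radius two (Theorem 4.4). Approximating the optimal value within a factor $1-1/n$ is PSPACE-hard there, even when weights are integers at most $n$ and probabilities are multiples of $1/n$. These trees have diameter four, which is the smallest possible unless NP = PSPACE (Proposition 4.5).

2. When the graph of possible edges has no $K_h$ minor, we compute a $(1-\epsilon)$-optimal policy in time $f(h,\epsilon)L^{O_h(1)}$, where $L$ is the input length (Theorem 5.4). By the first result, the dependence on $1/\epsilon$ cannot be polynomial on trees unless P = PSPACE.

3. For fixed $h$ and $\epsilon$, we give a polynomial-size linear program (LP) that separates over the achievable probabilities polytope of these instances up to a factor $1-\epsilon$ (Theorem 5.5). Exact separation in polynomial time, which [16] obtains for paths and cycles, is impossible for spiders unless P = PSPACE.

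Section 2 reviews related work, and Section 3 states the problem. Section 4 proves the hardness results. Section 5 gives the approximation scheme and the LP, and Section 6 lists open questions.

## 2 Literature Review

The closest work is [16]. Besides the results on stars, it solves DNP on paths, cycles and cliques with uniform probabilities, and describes the corresponding polytopes. Gong and Toriello [11] use the star construction to prove NP-hardness of interval scheduling with random start and end times. On general graphs, DNP also inherits the inapproximability of deterministic node packing [13]. We are not aware of an earlier hardness result for DNP beyond NP-hardness, or of an approximation scheme for trees.

PSPACE-hardness of sequential decisions under uncertainty goes back to Papadimitriou's games against nature [17]. Condon, Feigenbaum, Lund and Shor [4] used interactive proofs to obtain hardness of approximation for such games. Related hardness results are known for stochastic packing [5] and for online matching with a fixed arrival order [18]. Reductions are more difficult when the instance does not prescribe the order of events; see the recent results on stochastic scheduling [15] and random-order matching [22].

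In DNP the decision maker controls the order completely, so the main task of our reduction is to enforce one. We combine three existing ideas with a new mechanism for doing so. The first is the trade-off between a product of probabilities and a sum of weights, used in [16] following Ahmed and Atamtürk [1]. The second is the positional encoding of sets by small integers, familiar from strong NP-hardness proofs [10]. The third is the use of rare events to test a policy's choices, as in [18, 22].

Our algorithm starts from Baker's layering technique [2], its extension to excluded minors [6, 7], and the reduction to bounded treedepth of Dvořák and Sereni [8]. In the deterministic problem, dynamic programming would then finish the job. Here it cannot, because our hard instances have treedepth three. The additional ingredient is a concentration bound valid for all adaptive policies. Approximation schemes for other stochastic dynamic programs, based on different methods, appear in [9, 19].

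## 3 Problem Statement and Preliminary Results

An instance has nodes $N$, with $|N|=n$, rational weights $w_i\ge0$, and rational edge probabilities $p_{ij}=1-q_{ij}$. The *support graph* $G$ consists of the pairs with $p_{ij}>0$, and all graph classes refer to $G$. We write $w(S)=\sum_{i\in S}w_i$, and use the same convention for other vectors.

We imagine that all edges are sampled at the outset and hidden. Let $\Gamma(Y)$ be the set of nodes with a realized edge to $Y$. Selecting an available node $i$ earns $w_i$, and makes $i$ and its realized neighbors unavailable. The decision maker observes the new available set. We allow policies to stop early, which does not change the optimum. The optimal value from an available set $S$ satisfies $v^*_\emptyset=0$ and

$$
v_S^*=\max_{i\in S}\big\{w_i+\mathbb E\,v^*_{S\setminus(i\cup\Gamma(i))}\big\}. \tag{1}
$$

The decision problem asks whether $v_N^*\ge\theta$ for a given rational $\theta$. The *achievable probabilities polytope* $Q\subseteq\mathbb R^N$ consists of the vectors of selection probabilities of randomized policies. Thus $v_N^*=\max_{z\in Q}w^\top z$.

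**Lemma 3.1.** *Let $U\subseteq S$, and let $I$ be the packing built from $S$ by a deterministic policy. Conditioned on the status of all pairs not contained in $U$, the set $I\cap U$ is the packing built from $U$ by a deterministic policy.*

*Proof.* Simulate the given policy and copy its selections in $U$. A node of $U$ that is available in the simulation is also available in the process on $U$. Every pair the simulation needs is either fixed by the conditioning or revealed by a copied selection. □

In particular, $\mathbb E\,w(I\cap U)\le v_U^*$. It follows that $v^*$ is additive over connected components and that nodes of weight zero do not affect it. The lemma also shows that $Q$ is down-closed in $\mathbb R_+^N$.

**Proposition 3.2.** *DNP is in PSPACE.*

*Proof.* Evaluate (1) depth first, enumerating the outcomes of each selection. The recursion has depth at most $n$. Each $v_S^*$ is at most $w(N)$ and is an integer multiple of $1/D$, where $D$ is the product of the denominators in the input. Hence all numbers, including partial sums, have polynomial length. □

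## 4 DNP on Spider Graphs

A *spider of radius two* is a tree with a root $0$ and branches of one or two nodes. We call a one-node branch a *leaf* and a two-node branch a *leg*. We first show that these trees simulate a quadratic optimization problem, and then encode an interactive proof in that problem.

### 4.1 A Quadratic Tracking Problem

The *tracking problem* has a target $T\ge0$, a set $A$ of *items* with sizes $a_i>0$, and a set $J$ of *coins*. Coin $j$ has a size $b_j>0$, a probability $\pi_j\in(0,1)$, and a rate $r_j\in[0,2\pi_jb_j]$. Flipping it reveals an independent Bernoulli variable $\zeta_j$ with mean $\pi_j$.

A strategy takes items and flips coins, each at most once, in any adaptive order. It may stop once all coins have been flipped. Let $S$ be the final set of items, and $S_j$ the set taken before coin $j$ is flipped. The cost is

$$
C=\Big(a(S)+\sum_{j\in J}b_j\zeta_j-T\Big)^2-\sum_{j\in J}r_j\,a(S_j). \tag{2}
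$$

We call the first term the *penalty* and the subtracted sum the *rebate*. Let $C^*$ be the minimum expected cost, and put $M=a(A)+b(J)+T$.

Given $0<\delta\le1/(10M)$, we build a spider as follows.

- Item $i$ becomes a leaf with edge probability $p_i=\delta a_i$ and weight $w_i=1+p_i/2$.
- Coin $j$ becomes a leg $0,c_j,d_j$. The edge $\{0,c_j\}$ has probability one, and $\{c_j,d_j\}$ has probability $\pi_j$. The weights are $w_{c_j}=\delta b_j$ and $w_{d_j}=\delta\big(b_j-r_j/(2\pi_j)\big)\ge0$.
- The root has weight $w_0=1+\sum_{i\in A}p_iw_i+\delta b(J)-\delta T$.

**Lemma 4.1.** *There is a number $V$, computable in polynomial time from the data and $\delta$, such that*

$$
\Big|v_N^*-V+\frac{\delta^2}{2}C^*\Big|\le2\delta^3M^3.
$$

*Proof.* We identify selecting $d_j$ with flipping coin $j$, where $\zeta_j=1$ means that $\{c_j,d_j\}$ is present. Since $w_{c_j}\ge w_{d_j}$, an isolated leg is played optimally by selecting $c_j$ first.

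Consider a state in which the root is available and the coins in $F$ have been flipped. The weight collected so far, plus the optimal value of the available nodes other than the root, is

$$
\beta=w(A)+\sum_{j\notin F}\big(w_{c_j}+(1-\pi_j)w_{d_j}\big)+\sum_{j\in F}\big(w_{d_j}+(1-\zeta_j)w_{c_j}\big).
$$

Let $\beta_0$ be its initial value. There are four kinds of action, and we assume optimal play once the root is unavailable.

- Selecting leaf $i$ leaves $\beta$ unchanged. With probability $p_i$ it removes the root, and the expected total is then $\beta$.
- Flipping coin $j$ lowers $\beta$ in expectation by $\rho_j=\pi_j(w_{c_j}-w_{d_j})=\delta r_j/2$.
- Selecting some $c_j$ removes the root and gives expected total $\beta$.
- Selecting the root removes every $c_j$, after which every remaining $d_j$ is collected. We may therefore assume that all coins are flipped first. If $S$ is the set of selected leaves, the expected total is then $\beta+X$, where

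$$
X=w_0-\sum_{i\in A\setminus S}p_iw_i-\sum_j(1-\zeta_j)w_{c_j}
=1+\sum_{i\in S}p_iw_i+\delta\Big(\sum_jb_j\zeta_j-T\Big).
$$

Put $x=\delta M\le1/10$. We have $X\ge1-x$ and $\sum_j\rho_j\le x$. Flipping the remaining coins and selecting the root thus gives more than $\beta$, so the third action is never optimal.

The remaining policies correspond exactly to tracking strategies, followed for as long as the root survives. With $P(S)=\prod_{i\in S}(1-p_i)$, we obtain

$$
v_N^*=\beta_0+\max\ \mathbb E\Big[P(S)X-\sum_j\rho_jP(S_j)\Big], \tag{3}
$$

where the maximum is over tracking strategies.

Set $s=\delta a(S)$, $t=\frac12\sum_{i\in S}p_i^2$ and $y=\delta(\sum_jb_j\zeta_j-T)$. Then $s+|y|\le x$, $0\le t\le s^2/2$, and $X=1+s+y+t$. The Bonferroni inequalities give $P(S)=1-s+s^2/2-t-\xi$ with $0\le\xi\le s^3/6$. Multiplying,

$$
P(S)X=1+y+\frac{y^2}{2}-\frac{(s+y)^2}{2}+R,
\qquad R=-st+\Big(\frac{s^2}{2}-t\Big)(s+y+t)-\xi X,
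$$

and $|R|\le3x^3/2$. Also, $0\le P(S_j)-1+\delta a(S_j)\le x^2/2$. The bracket in (3) is therefore within $2x^3$ of

$$
1+y+\frac{y^2}{2}-\sum_j\rho_j-\frac{\delta^2}{2}C.
$$

The distribution of $y$ does not depend on the strategy, so we may take $V=\beta_0+1+\mathbb E[y+y^2/2]-\sum_j\rho_j$. □

Without coins, the tracking problem is subset sum and the spider is a star. Lemma 4.1 thus extends the reduction in [16].

### 4.2 A Sequential Set Packing Game

A *set packing game* has $m$ rounds and a finite ground set of *elements*, numbered $1,2,\dots$. For each round $k$ and sign $\sigma\in\{-1,1\}$, it specifies a nonempty family $\mathcal F_{k,\sigma}$ of sets of at most three elements. In round $k$, an independent uniform sign $\eta_k$ is revealed, and the player chooses $F_k\in\mathcal F_{k,\eta_k}$. The player wins if $F_1,\dots,F_m$ are pairwise disjoint.

**Lemma 4.2.** *It is PSPACE-hard to distinguish games that can be won with probability one from games in which every strategy wins with probability at most $1/2$.*

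*Proof.* Every language in PSPACE has a public-coin interactive proof with perfect completeness and soundness error at most $1/2$ [20, 21]. For a given input, write the verifier's final decision as a polynomial-size circuit in the prover's bits and the random bits. Use NAND gates and binary fan-out gates, so that each wire is written once and read at most once.

Give each wire $e$ two elements, $(e,0)$ and $(e,1)$. *Writing* the value $b$ uses $(e,1-b)$, and *reading* the value $b$ uses $(e,b)$. A write and a read conflict exactly when their values differ.

The first rounds write the circuit's inputs in the order of the protocol. The player chooses the value of a prover bit, and the round's sign dictates the value of a random bit. Next, each gate has a round in which the player may read any values on its input wires and write the resulting values on its output wires. This uses three elements. The last round reads $1$ on the output wire.

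The chosen sets are disjoint exactly when they describe the correct evaluation of the circuit and the output is $1$. The signs of rounds that do not write random bits act only as private randomness for the prover. The optimal winning probability therefore equals the optimal acceptance probability. □

### 4.3 Enforcing the Order of Play

Fix a set packing game. We create one item for each element, and one item, called an *option*, for each triple $(k,\sigma,F)$ with $F\in\mathcal F_{k,\sigma}$. Let $\nu\ge m$ be the number of items, and let $H=100\nu^4$. The sizes are

$$
a_e=H^4+eH^3+e^2H^2+e^3H,
\qquad
a_{(k,\sigma,F)}=H^6+kH^5-a(F)-\sigma .
$$

Define the checkpoints $\tau_k=\sum_{\ell\le k}(H^6+\ell H^5)$ and the target $T=\tau_m+m$. There are two kinds of coin.

- There are $m$ *fair coins*, each with size $2$, probability $1/2$ and rate $\pi H^{-6}$.
- There are $m$ *audits*. Audit $k$ has size $T$, probability $\pi$ and rate $2\pi(\tau_k+m)$. It *fires* if its outcome is $1$.

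Here $\pi=1/(60m^2M^2)$. This is well defined because $M$ depends only on the sizes and the target, and all rates are in the permitted range.

The purpose of audit $k$ is to make the strategy pass near $\tau_k$. The rates of the fair coins offset the benefit of seeing them early, and a parity argument will then force exactly one fair flip per round.

Let $Z=\sum(2\zeta_j-1)$, summed over the fair coins. For a deterministic strategy, the *quiet run* is the run with the same fair outcomes in which no audit fires. From now on, $S$ is the final item set of the quiet run, $S_k$ is its item set when audit $k$ is flipped, and $S'_j$ is its item set at the $j$th fair flip. Define

$$
\Phi=(a(S)+Z-\tau_m)^2+\sum_{k=1}^m(a(S_k)+Z-\tau_k)^2-H^{-6}\sum_{j=1}^ma(S'_j),
$$

and let $\kappa=\sum_k(m^2-\tau_k^2)$.

**Lemma 4.3.** *Every deterministic strategy satisfies $\mathbb EC\ge\pi(\kappa+\mathbb E\Phi-1/20)$. If the strategy takes no item after an audit fires, and its quiet run always ends with $a(S)+Z=\tau_m$, then $\mathbb EC\le\pi(\kappa+\mathbb E\Phi+1/20)$.*

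*Proof.* No audit fires with probability $(1-\pi)^m\ge\pi$. The penalty is then $(a(S)+Z-\tau_m)^2$.

Audit $k$ alone fires with probability between $\pi-m\pi^2$ and $\pi$. In that case the run agrees with the quiet run up to that audit, so its final item set contains $S_k$. Since $Z+m\ge0$, the penalty is at least $(a(S_k)+Z+m)^2$, with equality if no further item is taken.

Two or more audits fire with probability at most $m^2\pi^2$, and all these squares are at most $M^2$. Hence the expected penalty is at least

$$
\pi\,\mathbb E\Big[(a(S)+Z-\tau_m)^2+\sum_k(a(S_k)+Z+m)^2\Big]-m^2\pi^2M^2.
$$

Under the additional assumptions, it is at most the same expression with the error term added instead.

The rebate always lies in $[0,2\pi M^2]$, and the actual run differs from the quiet run with probability at most $m\pi$. The expected rebate is thus within $2m\pi^2M^2$ of

$$
\pi\,\mathbb E\Big[2\sum_k(\tau_k+m)a(S_k)+H^{-6}\sum_ja(S'_j)\Big].
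$$

Now apply the identity

$$
(a+Z+m)^2-2(\tau+m)a=(a+Z-\tau)^2+2(\tau+m)Z+m^2-\tau^2
$$

to each audit, and use $\mathbb EZ=0$. The total error is at most $3m^2\pi^2M^2=\pi/20$. □

**Theorem 4.4.** *DNP is PSPACE-complete on spiders of radius two. On these graphs it is PSPACE-hard to distinguish $v_N^*\ge\theta$ from $v_N^*<(1-1/n)\theta$, even if all weights are integers in $[0,n]$ and all probabilities are multiples of $1/n$.*

*Proof.* Membership is Proposition 3.2. For hardness, apply the construction above to a game from Lemma 4.2.

For any item set $S'$, regard $a(S')-\tau_k$ as a polynomial in $H$, using the formulas for the sizes. Its coefficients are integers of absolute value at most $4\nu^4=H/25$. Therefore

$$
|a(S')-\tau_k|\ge H/2\quad\text{unless the coefficients of }H,H^2,\dots,H^6\text{ all vanish.} \tag{4}
$$

If $o(S')$ is the number of options in $S'$, the size formulas also give

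$$
|H^{-6}a(S')-o(S')|\le\frac{2\nu^2}{H}\le\frac1{50m}. \tag{5}
$$

*Games that can be won with probability one.* For $k=1,\dots,m$, flip a fair coin and interpret its sign as $\eta_k$. Let $F_k$ be the choice of a winning strategy. Take the option $(k,\eta_k,F_k)$ and the elements of $F_k$, and then flip audit $k$. If an audit fires, flip the remaining coins and stop.

This is feasible because the sets $F_k$ are disjoint. In the quiet run, $a(S_k)=\tau_k-\eta_1-\dots-\eta_k$ and $o(S'_j)=j-1$. By (5),

$$
\mathbb E\Phi\le\sum_k(m-k)-\sum_j(j-1)+\frac1{50}=\frac1{50}.
$$

Lemma 4.3 gives $C^*\le\pi(\kappa+0.07)$.

*Games that can be won with probability at most $1/2$.* Fix any deterministic tracking strategy. Let $\eta_1,\dots,\eta_m$ be the signs of the fair coins in the order in which its quiet run flips them. These signs are independent and uniform. Put $Z_t=\eta_1+\dots+\eta_t$.

Let $n_k$ be the number of fair flips before the quiet run takes its $k$th option. Let $u_k$ be the sum of the signs $\sigma$ of its first $k$ options. If it takes fewer than $k$ options, set $n_k=m$ and $u_k=0$. Then $n_k$ is a stopping time, and $u_k$ is determined by $\eta_1,\dots,\eta_{n_k}$. Consequently, the random variable

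$$
\Phi'=\sum_{k=1}^m\big[(Z-u_k)^2-(m-n_k)\big]
$$

satisfies

$$
\mathbb E\Phi'=\sum_k\mathbb E(Z_{n_k}-u_k)^2. \tag{6}
$$

Call the quiet run *exact* if the coefficients of $H,\dots,H^6$ vanish in $a(S)-\tau_m$ and in every $a(S_k)-\tau_k$. If the run is not exact, then (4) and (5) give

$$
\Phi\ge(H/2-m)^2-m(\nu+1)\ge4m^3+1\ge\Phi'+1.
$$

Suppose instead that it is exact. The coefficient of $H^6$ shows that $S_k$ contains $k$ options and $S$ contains $m$. All these sets are initial segments of one sequence, so $S_1\subset\dots\subset S_m\subseteq S$. Put $S_0=\emptyset$. By the coefficient of $H^5$, the unique option in $S_k\setminus S_{k-1}$ has the form $(k,\sigma_k,F_k)$.

The coefficients of $H^4,\dots,H$ show that the elements in $S_k\setminus S_{k-1}$ form a set with the same cardinality and first three power sums as $F_k$. Since $|F_k|\le3$, Newton's identities imply that this set is $F_k$. In particular, $F_1,\dots,F_m$ are disjoint.

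An exact run also has $a(S_k)-\tau_k=-u_k$. Counting pairs consisting of an option and a later fair flip gives $\sum_jo(S'_j)=\sum_k(m-n_k)$. Hence $\Phi\ge\Phi'-1/50$ by (5).

Let $\mathcal E$ be the event that the run is exact and $Z_{n_k}=u_k$ for all $k$. Combining the two cases with (6), and using that $Z_{n_k}-u_k$ is an integer, we get

$$
\mathbb E\Phi\ge1-\mathbb P(\mathcal E)-\frac1{50}. \tag{7}
$$

On $\mathcal E$, a sum of $n_k$ signs equals a sum of $k$ signs, so $n_k\equiv k\pmod2$. As $0\le n_1\le\dots\le n_m\le m$, this forces $n_k=k$ for every $k$. It follows that $\sigma_k=\eta_k$.

We can now define a strategy for the set packing game. After seeing $\eta_k$, simulate the quiet run until just before its next fair flip, or until it ends. If its $k$th option has been taken and has the form $(k,\eta_k,F)$, choose $F$. Otherwise choose arbitrarily. This strategy wins on $\mathcal E$, so $\mathbb P(\mathcal E)\le1/2$. By (7) and Lemma 4.3, $C^*\ge\pi(\kappa+0.43)$.

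*Passing to DNP.* Apply Lemma 4.1 with $\delta=\pi/(100M^3)$. In the two cases we obtain, respectively,

$$
v_N^*\ge V-\frac{\delta^2\pi}{2}(\kappa+0.11)
\qquad\text{and}\qquad
v_N^*\le V-\frac{\delta^2\pi}{2}(\kappa+0.39).
$$

The integers $H$, $M$, $1/\pi$ and $1/\delta$ are polynomial in $\nu$. Every weight is at most $2$, so the relative gap between the two cases is at least $1/\mathrm{poly}(\nu)$.

All probabilities are multiples of $\delta$, and all weights are multiples of $\delta^2/(2H^6)$. Scale the weights to integers. Finally, add leaves of weight zero and edge probability one until $n$ is a sufficiently large, polynomially bounded multiple of $1/\delta$. This gives all the stated bounds. □

Unless P = PSPACE, the value of these instances admits neither a pseudo-polynomial algorithm nor a fully polynomial approximation scheme. Acting nearly optimally is hard as well. A randomized polynomial-time policy that always achieved $(1-1/(2n))v_N^*$ could be simulated to distinguish the two cases, implying BPP = PSPACE.

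Our spiders have diameter four. The next result shows that this cannot be reduced unless NP = PSPACE.

**Proposition 4.5.** *On trees of diameter at most three, DNP is in NP.*

*Proof.* On a star, an optimal policy is described by the set of leaves selected before trying the center, and its value is given by an explicit formula [16, Observation 3.1 and (4)].

A tree of diameter three has two centers, and all its other nodes are adjacent leaves. While both centers remain available, a deterministic optimal policy follows a single sequence of leaves and then selects a center. Whenever a step removes a center, what remains is a set of isolated nodes and at most one star, which is determined by that step.

An optimal policy is therefore described by this sequence and at most $n$ subsets of leaves. Its value can be computed in polynomial time by summing over the steps, using linearity of expectation for the isolated nodes. □

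## 5 DNP on Minor-Free Graphs

We now show that any fixed accuracy can be attained efficiently when $G$ excludes a fixed minor. We first reduce to shallow decompositions, and then show that a policy gains little from coordinating many light subtrees.

### 5.1 Decomposition and Concentration

An *elimination forest* of a graph is a rooted forest on its nodes in which every edge of the graph joins an ancestor to a descendant. Its *depth* is the largest number of nodes on a path from a root to a leaf. The next lemma is a constructive form of a known result [8], and we include a proof for completeness.

**Lemma 5.1.** *Given a $K_h$-minor-free graph $G$ and $\epsilon\in(0,1)$, one can compute a list of node sets $U$, each with an elimination forest of $G[U]$, such that every node belongs to at least a fraction $1-\epsilon/2$ of the sets. The length of the list and the depths depend only on $h$ and $\epsilon$. The running time is $f(h,\epsilon)n^{O_h(1)}$.*

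*Proof.* By [6], there is an integer $c_h$ with the following property. For every $\ell\ge2$, one can partition the nodes into $\ell$ classes in time $n^{O_h(1)}$ so that deleting any one class leaves treewidth at most $c_h\ell$. Take $\ell=\lceil4/\epsilon\rceil$ and $t=c_h\ell$. For each of the $\ell$ resulting graphs, compute a chordal supergraph of treewidth at most $t$ [3].

Let $k\ge2$. We claim that the nodes of a chordal graph of treewidth at most $t$ can be labeled by vectors in $\mathbb Z_k^t$ with the following property. For each $s\in\mathbb Z_k^t$, deleting the nodes whose label agrees with $s$ in some coordinate leaves a graph with an elimination forest of depth at most $k^t$. Each node is deleted for at most a fraction $t/k$ of the vectors $s$, so the lemma follows with $k=\lceil4t/\epsilon\rceil$.

The claim is trivial for $t=0$. For $t\ge1$, divide each component into breadth-first layers. Each layer has treewidth at most $t-1$: the first is a single node, and for any other, contracting the earlier layers gives a node adjacent to all of it.

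Moreover, the neighbors in a layer of any connected subgraph of later layers form a clique. Otherwise, two non-adjacent such neighbors would be joined by an induced path through later layers and by another through earlier layers. Together these would form an induced cycle of length at least four.

Use the layer number modulo $k$ as the last coordinate, and obtain the others by induction within each layer. After a deletion, take the inductive forests of the layers, with one tree per component. A component's surviving neighbors in the preceding layer form a clique, so they lie on one path from a root. Attach its tree below the deepest of them, if there are any. At most $k-1$ consecutive layers survive, so the depth is at most $(k-1)k^{t-1}$. □

For disjoint node sets $D$ and $Y$, define

$$
\varphi(D,Y)=\mathbb E\,v^*_{D\setminus\Gamma(Y)}.
$$

This is the value of $D$ when the nodes of $Y$ are selected first. The next lemma bounds what a policy can gain by making these selections later.

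**Lemma 5.2.** *Let $J$ and $S$ be disjoint node sets. Let $Z,D_1,\dots,D_\ell$ be disjoint subsets of $S$, with $|Z|\le d$ and no edge of $G$ between different sets $D_i$. If $I$ is the packing built by a policy starting from $S\setminus\Gamma(J)$, then*

$$
\mathbb E\sum_iw(I\cap D_i)\le\mathbb E\sum_i\varphi\big(D_i,J\cup(I\cap Z)\big)+\Big(d\sum_iw(D_i)^2\Big)^{1/2}.
$$

*Proof.* For $\lambda>0$, let $\mu(U)$ be the maximum of $\mathbb E\,e^{\lambda w(I')}$ over packings $I'$ built by policies starting from $U$. Then $\mu(\emptyset)=1$ and

$$
\mu(U)=\max_{i\in U}e^{\lambda w_i}\,\mathbb E\,\mu\big(U\setminus(i\cup\Gamma(i))\big).
$$

Induction on the number of nodes shows that $\mu(U'\cup U'')\le\mu(U')\mu(U'')$ for disjoint sets with no edge of $G$ between them.

For each fixed $Y\subseteq Z$, put

$$
U_Y=\Big(\bigcup_iD_i\Big)\setminus\Gamma(J\cup Y),
\qquad
\Delta_Y=w(I\cap U_Y)-\sum_i\varphi(D_i,J\cup Y).
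$$

For $Y=I\cap Z$, we have $I\cap U_Y=I\cap\bigcup_iD_i$. It therefore suffices to bound $\mathbb E\max_Y\Delta_Y$.

Fix $Y$ and condition on all pairs that meet $J\cup Y$. This determines both the starting set and its subset $U_Y$, and does not affect the pairs inside $U_Y$. The sets $U_Y\cap D_i$ depend on disjoint collections of pairs, so they are independent. Lemma 3.1 now gives

$$
\mathbb E\,e^{\lambda w(I\cap U_Y)}\le\mathbb E\,\mu(U_Y)\le\prod_i\mathbb E\,\mu(U_Y\cap D_i).
$$

The $i$th factor equals $\mathbb E\,e^{\lambda X_i}$, where $X_i$ is the weight collected by some policy starting from $D_i\setminus\Gamma(J\cup Y)$. We have $0\le X_i\le w(D_i)$ and $\mathbb EX_i\le\varphi(D_i,J\cup Y)$. Hoeffding's lemma [14] therefore yields $\mathbb E\,e^{\lambda\Delta_Y}\le e^{\lambda^2W/8}$, where $W=\sum_iw(D_i)^2$. By Jensen's inequality,

$$
\mathbb E\max_Y\Delta_Y\le\frac1\lambda\ln\sum_{Y\subseteq Z}\mathbb E\,e^{\lambda\Delta_Y}\le\frac{d\ln2}{\lambda}+\frac{\lambda W}{8}.
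$$

The infimum over $\lambda>0$ is at most $\sqrt{dW}$. □

### 5.2 The Approximation Scheme

Fix an elimination forest of $G[U]$ of depth at most $d$, and an integer $K\ge2$. Let $D_u$ consist of $u$ and its descendants, and let $A_u$ be the set of proper ancestors of $u$.

A *cluster at $u$* is the node set $B$ of a subtree rooted at $u$ in which each node has at most $K$ children. Thus $|B|\le K^d$. Let $\partial B$ be the set of nodes outside $B$ whose parent is in $B$. The *heavy cluster* $B_u$ is grown from $u$ by keeping, at each node, the $K$ children $c$ with the largest $w(D_c)$. If there are fewer than $K$ children, all are kept.

For $J\subseteq A_u$, define recursively

$$
\psi(u,J)=\max\ \mathbb E\Big[w(I)+\sum_{c\in\partial B_u}\psi\big(c,(J\cup I)\cap A_c\big)\Big]. \tag{8}
$$

The maximum is over policies that start from $B_u\setminus\Gamma(J)$, build a packing $I\subseteq B_u$, and may stop early. Let $\Psi$ be the sum of $\psi(u,\emptyset)$ over the roots of the forest.

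**Lemma 5.3.** *The number $\Psi$ is the expected weight of a DNP policy, and*

$$
\Psi\ge v_U^*-\frac{d^{3/2}}{\sqrt K}\,w(U).
$$

*Proof.* Process the clusters from the roots downward. In each one, follow a maximizer of (8), with $J$ the set of selected ancestors, and ignore the availability of nodes outside the cluster.

When we reach $u$, the available nodes of $D_u$ are exactly $D_u\setminus\Gamma(J)$. No pair meeting $D_u$ has influenced an earlier decision, so these pairs still have their original distribution. The policy therefore has value $\Psi$.

For the inequality, we prove by induction from the leaves that

$$
\psi(u,J)\ge\varphi(D_u,J)-\sqrt{d/K}\sum_{x\in D_u}w(D_x). \tag{9}
$$

Let $I$ be built by an optimal policy from $D_u\setminus\Gamma(J)$. For $x\in B_u$, every child $c$ of $x$ outside $B_u$ has $w(D_c)\le w(D_x)/K$. The squares of these subtree weights thus sum to at most $w(D_x)^2/K$.

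Apply Lemma 5.2 to these subtrees with $Z=B_u\cap(A_x\cup\{x\})$, noting that $J\cup(I\cap Z)=(J\cup I)\cap A_c$. Summing over $x\in B_u$ gives

$$
\varphi(D_u,J)\le\mathbb E\Big[w(I\cap B_u)+\sum_{c\in\partial B_u}\varphi\big(D_c,(J\cup I)\cap A_c\big)\Big]+\sqrt{d/K}\sum_{x\in B_u}w(D_x).
$$

The bracket depends only on $I\cap B_u$. By Lemma 3.1, this set has the distribution produced by a mixture of policies allowed in (8). Applying the induction hypothesis to each $c\in\partial B_u$ proves (9).

Finally, sum (9) over the roots and use $\sum_{x\in U}w(D_x)\le d\,w(U)$. □

**Theorem 5.4.** *Suppose the support graph has no $K_h$ minor, and let $\epsilon\in(0,1)$. A deterministic algorithm computes a policy with expected weight at least $(1-\epsilon)v_N^*$, together with its exact value, in time $f(h,\epsilon)L^{O_h(1)}$, where $L$ is the input length.*

*Proof.* Compute the list from Lemma 5.1, and let $d$ bound the depths. Set $K=\lceil4^{h+1}d^3/\epsilon^2\rceil$. Evaluate $\Psi$ for each set $U$ in the list, and return the best of the corresponding policies.

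Let $I$ be an optimal policy's packing. The average of $\mathbb E\,w(I\cap U)$ over the list is at least $(1-\epsilon/2)v_N^*$. By Lemma 3.1, some $U$ has $v_U^*\ge(1-\epsilon/2)v_N^*$.

A $K_h$-minor-free graph is $2^h$-colorable [23], and any color class of $G$ can be selected in full. Hence $w(N)\le2^hv_N^*$. The error in Lemma 5.3 is then at most $\epsilon v_N^*/2$, which proves the guarantee.

There are at most $n2^d$ pairs $(u,J)$. For each, we solve (8) by backward induction on the available and selected subsets of $B_u$. This takes at most $3^{K^d}$ states, whose optimal actions we store. The values have polynomial encoding length, as in Proposition 3.2. □

### 5.3 Approximate Separation over the DNP Polytope

For paths and cycles, [16, Section 4.2] converts a dynamic program into an exact cut-generating LP. This cannot extend to spiders of radius two unless P = PSPACE, because polynomial-time separation over $Q$ implies polynomial-time optimization [12]. The same conversion does apply to our approximate recursion.

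**Theorem 5.5.** *Fix $h$ and a rational $\epsilon\in(0,1)$. Given edge probabilities with a $K_h$-minor-free support graph and a point $\hat z\in\mathbb Q_+^N$, one can construct in polynomial time an LP with the following property. Either its optimal value is zero and $(1-\epsilon)\hat z\in Q$, or it is unbounded and any improving ray gives a valid inequality for $Q$ that cuts off $\hat z$.*

*Proof.* The list and forests of Lemma 5.1 do not depend on the weights. To make the rest of the recursion independent of them, let (8) also maximize over all clusters at $u$, of which there are at most $n^{K^d}$.

For weights $\lambda\ge0$, let $\hat v(\lambda)$ be the largest resulting value of $\Psi$ over the list. This is still the value of a policy, and it is at least the value found in Theorem 5.4. Writing $v^*(\lambda)=\max_{z\in Q}\lambda^\top z$, we have

$$
(1-\epsilon)v^*(\lambda)\le\hat v(\lambda)\le v^*(\lambda). \tag{10}
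$$

Including the states inside clusters, the recursion has polynomially many quantities. Each is a maximum of polynomially many non-negative linear combinations of entries of $\lambda$ and earlier quantities. Introduce a variable for each quantity, and require it to be at least each of these combinations.

Treat $\lambda\ge0$ as variables too, and let $t$ be the variable for $\hat v$. The constraints are homogeneous, and for fixed $\lambda$ the least feasible $t$ is $\hat v(\lambda)$. Our LP minimizes $t-(1-\epsilon)\lambda^\top\hat z$ over this cone.

If a ray has negative objective value, then $\lambda^\top z\le t/(1-\epsilon)$ is valid for $Q$ by (10) and is violated by $\hat z$. Otherwise the optimum is zero, and $(1-\epsilon)\lambda^\top\hat z\le v^*(\lambda)$ for all $\lambda\ge0$. Since $Q$ is down-closed, this implies $(1-\epsilon)\hat z\in Q$. □

## 6 Conclusion

Subdividing edges of a star once is enough to take dynamic node packing from a weakly NP-hard subset selection problem to a strongly PSPACE-complete one. Even so, every fixed accuracy is attainable in polynomial time on trees, and more generally whenever the support graph excludes a fixed minor.

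Several questions remain. Our hard instances use non-uniform probabilities and a root of large degree, and we do not know the exact complexity on trees with a single edge probability or with bounded degree. The dependence of our scheme on $1/\epsilon$ is too large for computation, and it would be useful to know how far it can be reduced.
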